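# ON THE GAP BETWEEN THRESHOLD-PRS AND OPTIMAL POLYGENIC PREDICTION

Claude

*Autonomous unpublished manuscript*

Polygenic risk scores (PRS) built by thresholding marginal association statistics often explain little of a heritable trait. Does a poor score show that no method could predict well from the same sample? We answer this question for independent SNPs, assuming about the shape of the effect distribution only that it is symmetric and unimodal. Suppose that no threshold gives a prediction $R^2$ above $r$. We find, as $r\to0$, the largest $R^2$ that any predictor using the individual-level data can then have. It is i) $\frac12 r\log(1/r)$ when the heritability $h^2$ is below $2/3$; ii) $2\sqrt r$ when $h^2=2/3$; and iii) an explicit positive constant when $h^2>2/3$, about $0.59$ at $h^2=0.8$. For scale mixtures of normal effects, the first answer holds at every $h^2<1$. We also find the exact heritability up to which Bayesian linear regression has no hard phase, at any sparsity or sample size. It is $2/3$ for unimodal effects and about $0.9586$ for normal mixtures.

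*Keywords and phrases:* Polygenic risk score, Spurious correlation, Unimodal prior, Approximate message passing, Phase transition.

## 1. Introduction

A genome-wide association study (GWAS) regresses a trait on each of $p$ single-nucleotide polymorphisms (SNPs) in a sample of $n$ individuals. Threshold-PRS keeps the SNPs that pass a significance threshold and weights them by their marginal estimates. Zhao and Zou (2019) studied how its accuracy depends on $n$, $p$ and the number $m$ of causal SNPs. They traced its weakness to spurious correlation: every causal SNP adds noise to the estimate of every other SNP.

Two of their observations motivate this paper. First, when $m$ is near $n$, their simulated accuracy hardly changes over a wide range of thresholds. Second, ridge regression, the LASSO and best linear unbiased prediction do little or no better than PRS when the signals are dense. This suggests that low accuracy belongs to the problem and not to the method. A practitioner, however, does not know the genetic architecture. What is observed is the accuracy of the best threshold. We ask what this one number implies about all other predictors.

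Earlier theory treats one architecture at a time. Daetwyler, Villanueva and Woolliams (2008), Dudbridge (2013) and Chatterjee et al. (2013) calculated the accuracy of marginal scores from a specified effect distribution. Vilhjálmsson et al. (2015) improved on thresholding by using posterior means. For a given prior, Reeves and Pfister (2019) and Barbier et al. (2019) reduced the optimal individual-level accuracy to a scalar variational problem. Its solution can jump as $n/p$ grows, with an accompanying *hard phase* in which approximate message passing (AMP) is suboptimal. This has been mapped numerically for particular priors (Krzakala et al., 2012) and proved for very sparse binary effects (Reeves, Xu and Zadik, 2019). It can be excluded by high-temperature conditions that depend on the prior (Li et al., 2022). We know of no earlier sharp comparison between thresholding and optimal prediction, or sharp noise level for the hard phase, that is uniform over the classes considered here.

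We split the gap into the cost of thresholding and the cost of spurious correlation. The first is at most a logarithmic factor, and it is produced by plateaus like the one seen by Zhao and Zou. The second obeys a power law with exponent $3/2$, which makes $h^2=2/3$ critical. We then show that, up to this heritability, the two costs do not compound. This determines the worst total gap, including its constant.

## 2. Single SNP analysis and optimal prediction

Consider the polygenic model
$$
\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \beta_j=hW_j/\sqrt p,\qquad \boldsymbol\epsilon\sim N\{0,(1-h^2)\mathbf I_n\},
\tag{1}
$$
where $0<h^2<1$ and $\mathbf X,\boldsymbol\beta,\boldsymbol\epsilon$ are independent. We let $p\to\infty$ with $n=\lfloor\delta p/h^2\rfloor$ for a fixed $\delta>0$.

**CONDITION 1.** *The entries of $\mathbf X$ are i.i.d. from a fixed law with mean zero, unit variance and finite eighth moment.*

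**CONDITION 2.** *The $W_j$ are i.i.d. from a symmetric law $G$ with unit variance and all moments finite.*

We call $G$ the architecture. The class $\mathcal U$ of unimodal architectures consists of laws with a possible atom at zero and a density that is nonincreasing in $|x|$. Its subclass $\mathcal N$ consists of scale mixtures of centered normal laws, with variance zero allowed. Both classes are standard in empirical Bayes work (Stephens, 2017). The point-normal effects of Zhao and Zou correspond to a member of $\mathcal N$.

Single SNP analysis gives the statistics $z_j=\mathbf x_j^T\mathbf y/\sqrt n$. A score with weights $\mathbf d$ has out-of-sample squared correlation
$$
R^2(\mathbf d)=\frac{(\boldsymbol\beta^T\mathbf d)^2}{\|\mathbf d\|^2(\|\boldsymbol\beta\|^2+1-h^2)},\qquad R^2(\mathbf 0)=0.
$$
Threshold-PRS uses the weights $\mathbf d_t=\{z_j\mathbf 1(|z_j|>t)\}_{j\le p}$.

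The limits are described by a scalar experiment. For $s>0$, let $Y=\theta+\xi$, where $\theta=\sqrt s\,W$, and $W\sim G$ and $\xi\sim N(0,1)$ are independent. Put
$$
\eta(y)=E(\theta\mid Y=y),\qquad b(s)=E\eta(Y)^2/s.
$$
Thus $1-b(s)$ is the minimum mean squared error for $W$. At $s=\delta$, define
$$
N(t)=E\,\theta Y\mathbf 1(|Y|>t),\qquad D(t)=E\,Y^2\mathbf 1(|Y|>t),\qquad a=\sup_{t\ge0}\frac{N(t)^2}{\delta D(t)}.
$$
Taking $t=0$, and using the Cauchy–Schwarz inequality, gives $\delta/(1+\delta)\le a\le b(\delta)$.

The optimal accuracy is
$$
R_*^2=\limsup_{p\to\infty}\Big\{1-\inf_{\hat y}E(y_{\rm new}-\hat y)^2\Big\},
$$
where $\hat y$ is any function of $(\mathbf X,\mathbf y)$ and the new genotype, and may depend on $G$. Let
$$
H(s)=s\{1-h^2b(s)\},\qquad \mathcal F(s)=\int_1^s\{H(u)-\delta\}\,\frac{du}u .
$$
Write $s_-\le s_+$ for the extreme solutions of $H(s)=\delta$. Both lie in $[\delta,\delta/(1-h^2)]$. We use two published results, in the parametrization of Reeves, Xu and Zadik (2019, Section 2).

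- **(F1)** Under Conditions 1 and 2, for almost every $\delta$, the function $\mathcal F$ has a unique minimizer $s_*$. The limit defining $R_*^2$ then exists and equals $h^2b(s_*)$ (Barbier et al., 2019, Theorem 2).
- **(F2)** For normal genotypes, the accuracy of Bayes AMP tends to $h^2b(s_-)$ as first $p$ and then the number of iterations tend to infinity (Bayati and Montanari, 2011; Reeves, Xu and Zadik, 2019, Proposition 3).

**PROPOSITION 1.** *Under Conditions 1 and 2, $\sup_tR^2(\mathbf d_t)\to R_T^2:=h^2a$ in probability. For $G\in\mathcal U$, the weights $\eta(z_j)$, computed at $s=\delta$, have limiting accuracy $R_B^2:=h^2b(\delta)$. Moreover,*
$$
R_T^2\le h^2b(\delta)\le h^2b(s_-)\le R_*^2\le h^2b(s_+).
\tag{2}
$$

This proposition is known in substance, and we prove it in Appendix A for completeness. As in Dudbridge (2013), its formula accounts for the dependence between selection and estimation, whereas Theorem 2 of Zhao and Zou treats the selected list as fixed. Conditions 1 and 2 are assumed from now on.

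## 3. The gap

### 3.1. Cost of thresholding

We first compare threshold-PRS with the best reweighting of the same marginal statistics.

**THEOREM 1.** *(i) For all $G\in\mathcal N$ and $\delta>0$,*
$$
R_B^2\le R_T^2\Big\{1+\tfrac12\log\big(h^2/R_T^2\big)\Big\}.
\tag{3}
$$
*(ii) For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $G\in\mathcal U$ and $\delta>0$,*
$$
R_B^2\le R_T^2\Big\{C_\varepsilon+(\tfrac12+\varepsilon)\log\big(h^2/R_T^2\big)\Big\}.
$$
*(iii) For each $\varepsilon>0$ and all sufficiently small $r>0$, some $G\in\mathcal N$ and $\delta>0$ give $R_T^2\le r$ and $R_B^2\ge(\frac12-\varepsilon)\,r\log(1/r)$.*

All theorems are proved in Appendix A.

**REMARK 1.** The logarithm already occurs for point-normal effects. If the expected number of causal SNPs is $m=nh^2$, then
$$
R_B^2/R_T^2\sim\tfrac13\log(p/m)\qquad\text{as } m/p\to0.
\tag{4}
$$
This corresponds to the plateau in Figure 3 of Zhao and Zou. Many thresholds are about equally good there, but they capture largely different information, so a single threshold uses only a small part of it. Combining thresholds has been found useful in practice (Privé et al., 2019).

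### 3.2. Cost of spurious correlation

Individual-level data allow the fitted genetic signal to be removed from the noise. To bound the gain, for $0\le r<h^2$ let $\rho(r)$ be the largest $x\in[0,h^2]$ satisfying
$$
h^2-x=(h^2-r)(1-x)^{3/2}.
\tag{5}
$$

**THEOREM 2.** *(i) If $G\in\mathcal U$, then $s^{3/2}\{1-b(s)\}$ is nondecreasing in $s$. Consequently, for every $\delta$,*
$$
R_*^2\le h^2b(s_+)\le\rho(R_B^2).
\tag{6}
$$
*(ii) For each $r\in(0,h^2)$ there is a sequence of pairs $(G,\delta)$, with $G\in\mathcal U$, along which $R_T^2$ and $R_B^2$ tend to $r$, while $h^2b(s_-)$ and $R_*^2$ tend to $\rho(r)$.*

**REMARK 2.** The following heuristic explains the exponent. In the extremal architecture, the nonzero effects are uniform on an interval. Suppose that this interval ends at the detection limit. Removing a fraction $x$ of the noise variance lowers the limit by a fraction $x/2$. The effects so uncovered carry a fraction $3x/2$ of the genetic variance, and fitting them removes a further $\frac32h^2x$ of noise. The process dies out if $h^2<2/3$ and sustains itself if $h^2>2/3$.

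### 3.3. The total gap

For a class $\mathcal C$ and fixed $h^2$, define
$$
\Psi_{\mathcal C}(r)=\sup\{R_*^2:\ G\in\mathcal C,\ \delta>0,\ R_T^2\le r\}.
$$
This is the best ceiling on all predictors that follows from knowing that threshold-PRS does not exceed $r$.

**THEOREM 3.** *As $r\to0$,*
$$
\Psi_{\mathcal U}(r)\sim
\begin{cases}
\frac12\,r\log(1/r), & 0<h^2<2/3;\\[4pt]
2\sqrt r, & h^2=2/3;\\[4pt]
1-\left\{\dfrac{1-h^2+\sqrt{(1-h^2)(1+3h^2)}}{2h^2}\right\}^2, & 2/3<h^2<1.
\end{cases}
$$
*For normal mixtures, $\Psi_{\mathcal N}(r)\sim\frac12\,r\log(1/r)$ at every $0<h^2<1$.*

**REMARK 3.** Composing Theorems 1 and 2 would lose a factor $2/(2-3h^2)$ below the critical heritability and a factor of order $\sqrt{\log(1/r)}$ at it. The proof removes these losses by a dichotomy: for $h^2\le2/3$, any sequence of unimodal architectures with $R_T^2\to0$ has a subsequence on which either $R_*^2\sim R_B^2$ or $R_B^2\sim R_T^2$. All our lower bounds hold for $h^2b(s_-)$, so by (F2) an efficient algorithm attains them for normal genotypes.

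**REMARK 4.** Some shape restriction is necessary. Replace the uniform density in the proof of Theorem 2(ii) by one proportional to $|x|^{k-1}$ on a symmetric interval. The exponent in (5) becomes $1+k/2$. Then $R_T^2$ can tend to zero while $R_*^2$ stays bounded away from zero whenever $h^2>2/(2+k)$, and $k$ is arbitrary.

## 4. Dependence on the sample size

The same methods decide whether accuracy can rise abruptly as a cohort grows. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
h^2_{\mathcal U}=\frac23,\qquad h^2_{\mathcal N}=\frac1{3\phi(1)+2\Phi(-1)}\approx0.9586 .
$$

**THEOREM 4.** *Let $\mathcal C$ be $\mathcal U$ or $\mathcal N$.*

*(i) If $h^2\le h^2_{\mathcal C}$, then $s_-=s_+$ for all $G\in\mathcal C$ and $\delta>0$. The optimal accuracy is continuous in $\delta$, and for normal genotypes AMP attains it.*

*(ii) If $h^2>h^2_{\mathcal C}$, there is $G\in\mathcal C$ for which $R_*^2$ has a jump in $\delta$, and $h^2b(s_-)<R_*^2$ for almost every $\delta$ in an interval. For $\mathcal C=\mathcal N$, this $G$ can be taken point-normal.*

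**REMARK 5.** In terms of the signal-to-noise ratio $h^2/(1-h^2)$, the two thresholds are $2$ and about $23.1$. The second is therefore the exact level above which Bernoulli–Gaussian compressed sensing has a hard phase at some sparsity.

## 5. An illustration

Zhao and Zou report a best $R^2$ of about $1.5\%$ for total brain volume. Take a trait in model (1) with $G\in\mathcal N$ and $R_T^2=1.5\%$. By (3), the best reweighting of its marginal statistics reaches at most $4.7\%$, whatever the heritability. By (3) and (6), no predictor from the same cohort exceeds $6.2\%$ if $h^2=0.3$, or $12.4\%$ if $h^2=0.5$. If $h^2=0.8$ and only unimodality is assumed, an optimum of $59\%$ cannot be excluded. These numbers evaluate our bounds. They are not conclusions about brain volume, because real SNPs are correlated.

## 6. Discussion

Zhao and Zou suggested that poor PRS performance reflects a difficulty shared by all methods. Theorem 3 confirms this up to a logarithm when the effects are normal mixtures, and when they are unimodal with $h^2<2/3$. Sparsity plays no part in either statement. For unimodal effects with $h^2>2/3$, the conclusion can fail completely.

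The results assume independent SNPs and normal errors, and they take $p\to\infty$ at fixed $n/p$ before optimizing over $\delta$. The upper bounds (3) and (6), and Theorem 4(i), hold at every ratio and sparsity. The extremal examples let the causal fraction tend to zero, so they show what cannot be ruled out and need not describe typical traits. The corresponding theory under linkage disequilibrium remains open.

## APPENDIX A: PROOFS

Let $f$ be the density of $Y$, and put $V=\operatorname{Var}(\theta\mid Y)$ and $w(y)=\eta(y)/y$. The function $b$ is smooth on $(0,\infty)$, and
$$
\eta(y)=y+f'(y)/f(y),\qquad \eta'(Y)=V,\qquad sb'(s)=EV^2/s>0
\tag{A.1}
$$
(Efron, 2011; Guo et al., 2011). In particular, $\eta$ is odd and increasing. Since $E\theta=0$,
$$
|\eta(y)f(y)|=|E\,\theta\{\phi(y-\theta)-\phi(y)\}|\le s.
\tag{A.2}
$$
For $G\in\mathcal U$, the density $f$ is a convolution of symmetric unimodal laws and is thus unimodal, so $0\le w\le1$. For $G\in\mathcal N$, write $\theta\mid\tau\sim N(0,\tau)$. Then $w(y)=E\{\tau/(1+\tau)\mid Y=y\}$ is nondecreasing in $|y|$, by the monotone likelihood ratio property.

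Below, $Q\sim\chi^2_3$ has density $\chi(x)=\sqrt{x/2\pi}\,e^{-x/2}$. We write $B(s)=s\{1-b(s)\}$ for the Bayes risk of estimating $\theta$, and $b$ without an argument for $b(\delta)$.

### A.1. Proof of Proposition 1

Put $\theta_j=\sqrt n\beta_j$ and $\mathbf u=\mathbf y-\mathbf x_1\beta_1-\mathbf x_2\beta_2$. For $j=1,2$, we have $z_j=\theta_j+\mathbf x_j^T\mathbf u/\sqrt n+o_p(1)$. Also $\|\mathbf u\|^2/n\to1$ and $\max_i|u_i|/\sqrt n\to0$ in probability. Lindeberg's theorem, conditionally on $\mathbf u$, shows that $(\theta_1,z_1)$ and $(\theta_2,z_2)$ converge to independent copies of $(\theta,Y)$.

Their second moments also converge, so $\theta_1^2+z_1^2$ is uniformly integrable. By exchangeability, $p^{-1}\sum_j\psi(\theta_j,z_j)\to E\psi(\theta,Y)$ in probability for every almost surely continuous $\psi$ of at most quadratic growth. Hence the weights $g(z_j)$ have limiting accuracy
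$$
h^2\{E\theta g(Y)\}^2/\{\delta Eg(Y)^2\},
$$
both for a threshold rule $g$ and, when $G\in\mathcal U$, for $g=\eta$.

Convergence is uniform over $t\le K$, because the empirical sums are differences of monotone functions with continuous limits. For $t>K$, the accuracy is at most $\{1+o_p(1)\}\sum_j\beta_j^2\mathbf 1(|z_j|>K)$, whose limit vanishes as $K\to\infty$. This proves the first two claims.

Since $H(s_*)=\delta$, (F1) gives (2) for almost every $\delta$. For the other values, approximate $\delta$ from each side. Optimal accuracy is nondecreasing in $n$, and by continuity of $H$ every limit point of the corresponding $s_*$ solves $H(s)=\delta$. ∎

### A.2. Proof of Theorem 1

We use a form of Hardy's rearrangement lemma.

**PROPOSITION A1.** *Let $g\ge0$ be nonincreasing on $(0,\infty)$, and let $0<x_1\le x_0$. If*
$$
\int_0^xg\le A\min\big(x/\sqrt{x_1},\ \sqrt x,\ \sqrt{x_0}\big)\quad\text{for all }x,
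$$
*then $\int g^2\le A^2\{1+\frac14\log(x_0/x_1)\}$.*

*Proof.* The bound equals $\int_0^x\bar g$, where $\bar g$ is $A/\sqrt{x_1}$ on $(0,x_1)$, $A/(2\sqrt x)$ on $(x_1,x_0)$, and zero afterwards. The function $g$ is bounded and integrable, and it is a mixture of indicators of intervals $(0,x)$. Therefore $\int g^2\le\int g\bar g$. The Cauchy–Schwarz inequality gives $\int g^2\le\int\bar g^2$, which is the claim. ∎

Put $c=a\delta$, so that $N^2\le cD$. Also $N\le N(0)=\delta$, and $w\le1$ gives $N\le D$.

*Part (i).* Define $g\{D(t)\}=w(t)$, with $g=0$ beyond $D(0)$. Then $g$ is nonincreasing, $\int g^2=\delta b$, and
$$
\int_0^{D(t)}g=N(t)\le\min\{D(t),\sqrt{cD(t)},\delta\}.
$$
Proposition A1 with $A^2=x_1=c$ and $x_0=\delta^2/c$ gives $b\le a\{1+\frac12\log(1/a)\}$.

*Part (ii).* Now $w$ need not be monotone, so we rearrange $\eta$ instead. Fix $K\ge10$ and put $\lambda=1+2/K$. We may assume $a<2\Phi(-K)$, since otherwise $b\le1\le C_Ka$. Then $Ka<1$ and $\delta\le1$.

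Let $P(t)=\Pr(|Y|>t)\ge2\Phi(-t)$. By (A.1) and integration by parts,
$$
D(t)=N(t)+2tf(t)+P(t).
\tag{A.3}
$$
Since $f'/f\ge-y$ for $y>0$, the Mills ratio bound gives $P(t)\ge2tf(t)/(1+t^2)$. Thus $N^2\le cN+c(2+t^2)P$, and so $N\le c+\sqrt{c(2+t^2)P}$.

Let $t_0$ be the first $t\ge K$ with $t^2P(t)\le\delta^2/c$, and let $t_1$ be the first with $t^2P(t)\le K^2c$. Then $t_0\le t_1<\infty$, and $t_1>K$ because $P(K)>c$. On $[K,t_1]$ we have $t^2P\ge K^2c$, with equality at $t_1$. Using also $N(t)\ge t\eta(t)P(t)$, we obtain
$$
N(t)\le\lambda t\sqrt{cP(t)},\qquad \eta(t)\le\lambda\sqrt{c/P(t)}\qquad(K\le t\le t_1).
\tag{A.4}
$$

Split $\delta b=E\eta^2$ into four ranges of $|Y|$.

- The range $[0,K]$ contributes at most $\eta(K)^2\le C_Kc$.
- On $(K,t_0]$, (A.4) gives $w\le\lambda c/\delta$. Since $E\eta Y=\delta$, this range contributes at most $\lambda c$.
- The range $(t_1,\infty)$ contributes at most $N(t_1)\le\lambda Kc$.
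- For $(t_0,t_1]$, take the decreasing rearrangement of $\min\{|\eta(Y)|,\eta(t_1)\}\mathbf 1(|Y|>t_0)$. We have $E|\eta|\mathbf 1(|Y|>t)\le N(t)/t$. By (A.4), Proposition A1 applies with $A=\lambda\sqrt c$ and $x_i=P(t_i)$. The contribution is at most $\lambda^2c(1+\Lambda/4)$, where $\Lambda=\log\{P(t_0)/P(t_1)\}$.

It remains to bound $\Lambda$. On $[K,t_1]$ we have $N\le\lambda t^2P/K$ and $D\ge t^2P$. Then (A.3) gives $-P'/P\ge t/2\ge K^2/(2t)$, so $\Lambda\ge\frac12K^2\log(t_1/t_0)$. Consequently,
$$
\Lambda=\log\frac{t_0^2P(t_0)}{t_1^2P(t_1)}+2\log\frac{t_1}{t_0}\le2\log\frac1a+\frac{4\Lambda}{K^2}.
$$
Adding the four contributions yields
$$
b\le a\Big\{C_K+\frac{\lambda^2}{2(1-4/K^2)}\log\frac1a\Big\}.
$$
Taking $K$ large proves (ii).

*Part (iii).* Write $N(t)=\int_{t^2}^\infty\nu$ and $D(t)=\int_{t^2}^\infty d$. Then $\delta b=\int\nu^2/d$. A mixture component with $Y\sim N(0,1/v)$ contributes $\chi(vx)$ to $d(x)$ and $(1-v)\chi(vx)$ to $\nu(x)$.

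Fix $0<\zeta\le1/4$ and let $\omega$ be small. Let $\theta\sim N(0,1/v-1)$, where $v$ has the subprobability density
$$
\frac{\omega\pi^{1/4}}{\Gamma(1/4)}\cdot\frac{(v-\frac12)^{-3/4}}{(1-v)\sqrt v},\qquad \tfrac12<v<\tfrac12+\zeta,
$$
and let $\theta=0$ with the remaining probability. Integration over $v$ gives
$$
\nu=\omega J\sqrt\chi,\qquad d\le\chi+4\nu,
$$
where $J(x)$ is the Gamma$(1/4)$ distribution function evaluated at $\zeta x/2$. Thus $\delta=c_\zeta\omega$, where $c_\zeta=\int J\sqrt\chi$ tends to zero with $\zeta$.

The ratio $(\int_x^\infty\sqrt\chi)^2/\int_x^\infty\chi$ tends to $8$ as $x\to\infty$. Choose $x_1$ beyond which it is at most $8+\varepsilon$, and then choose $\zeta$ with $c_\zeta^2\le8\int_{x_1}^\infty\chi$. Since $|Y|$ is stochastically larger than $|\xi|$, we have $D(t)\ge\int_{t^2}^\infty\chi$. Hence $N^2/D\le(8+\varepsilon)\omega^2$ for all $t$, so that
$$
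a\le\bar a:=(8+\varepsilon)\omega/c_\zeta .
$$
As $\omega\to0$, we have $\omega/\sqrt\chi\to0$ uniformly on $[1,4\log(1/\omega)]$. Therefore
$$
\delta b\ge\omega^2\int_1^{4\log(1/\omega)}\frac{J^2}{1+4\omega/\sqrt\chi}=\{4-o(1)\}\,\omega^2\log(1/\omega).
$$
It follows that $b\ge\{4/(8+\varepsilon)-o(1)\}\,\bar a\log(1/\bar a)$. Choose $\omega$ so that $h^2\bar a=r$. ∎

*Proof of (4).* Here $\theta\sim N(0,1)$ with probability $\omega=m/p$. So $\nu(x)=\frac\omega2\chi(x/2)$ and $d=(1-\omega)\chi+2\nu$, which gives
$$
\frac{\nu^2}d=\frac{\omega^2\sqrt{x/2\pi}}{8(1-\omega+\omega e^{x/4}/\sqrt2)},\qquad
\frac{N^2}D\sim\frac{\omega^2\sqrt{x/2\pi}}{1-\omega+\sqrt2\,\omega e^{x/4}}.
$$
The second relation holds as $x=t^2\to\infty$, uniformly in $\omega$, and $N^2/D=O(\omega^2)$ for bounded $x$. With $x_0=4\log(1/\omega)$, we get $\delta a\sim\omega^2\sqrt{x_0/2\pi}$ and $\delta b\sim\omega^2x_0\sqrt{x_0/2\pi}/12$. ∎

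### A.3. Proof of Theorem 2

The next proposition is a version of the familiar detection limit for sparse normal means (Donoho and Johnstone, 1994).

**PROPOSITION A2.** *Let $S$ be symmetric and atomless with $ES^2=1$. Let $W=S/\sqrt\omega$ with probability $\omega$, and $W=0$ otherwise. If $\delta=2u\omega\log(1/\omega)$ and $\omega\to0$, then $a$ and $b$ both tend to*
$$
b_0(u)=ES^2\mathbf 1(uS^2>1).
$$
*The convergence of $b$ is locally uniform in $u>0$.*

*Proof.* Put $\ell=\sqrt{2\log(1/\omega)}$, so that a nonzero $\theta$ equals $\sqrt u\,\ell S$. At $t=(1+\varepsilon)\ell$, the null component contributes $o(\delta)$ to $D(t)$. By dominated convergence, $N(t)/\delta$ and $D(t)/\delta$ both tend to $b_0\{u/(1+\varepsilon)^2\}$. This bounds $\liminf a$ from below.

At $t=(1-\varepsilon)\ell$, Jensen's inequality and (A.2) give
$$
b\le\frac{E\theta^2\mathbf 1(|Y|>t)}\delta+\frac{2t\delta}{(1-\omega)\phi(t)}\longrightarrow b_0\{u/(1-\varepsilon)^2\}.
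$$
Let $\varepsilon\to0$ and use $a\le b$. Uniformity follows because $b$ is monotone and $b_0$ is continuous. ∎

We next record the properties of $\rho$. The function
$$
F_r(x)=h^2-x-(h^2-r)(1-x)^{3/2}
$$
is strictly concave in $x$ and increasing in $r$, with $F_r(0)=r$ and $F_r(h^2)<0$. Hence $F_r\ge0$ exactly on $[0,\rho(r)]$. The function $\rho$ is increasing and continuous, and $\rho(r)$ is the only root in $[0,h^2]$ when $r>0$. The tangent bound at zero and a second-order expansion give, respectively,
$$
\rho(r)\le\frac{2r}{2-3h^2}\quad(h^2<2/3),\qquad \rho(r)\sim2\sqrt r\quad(h^2=2/3,\ r\to0).
\tag{A.5}
$$
For $h^2>2/3$ we have $F_0'(0)>0$, so $\rho(0)>0$. Then $v=\sqrt{1-\rho(0)}$ solves $1+v=h^2(1+v+v^2)$. Thus $\rho(0)$ is the constant in Theorem 3.

*Part (i).* Let $\lambda\ge1$, and let $g$ be the density of $\theta$ away from zero. The variable $\lambda\theta$ has the same atom at zero and has density $\lambda^{-1}g(x/\lambda)\ge\lambda^{-1}g(x)$. This is the scaling property underlying the characterization of unimodality in Olshen and Savage (1970).

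Since the loss is nonnegative, any rule has average risk under the prior $\lambda\theta$ at least $\lambda^{-1}$ times its average risk under the prior $\theta$. Therefore $B(\lambda^2s)\ge\lambda^{-1}B(s)$, which is the stated monotonicity.

Put $x=h^2b(s_+)$, so that $\delta/s_+=1-x$. Monotonicity gives $1-b(s_+)\ge(1-b)(1-x)^{3/2}$. This says that $F_{R_B^2}(x)\ge0$, and (6) follows.

*Part (ii).* Take $S$ uniform on $[-\sqrt3,\sqrt3]$ in Proposition A2. Then $b_0(u)=1-(3u)^{-3/2}$ for $u\ge1/3$. Choose $u$ with $h^2b_0(u)=r$, so that $R_T^2$ and $R_B^2$ tend to $r$. By local uniformity, each limit point $x$ of $h^2b(s_\pm)$ satisfies
$$
x=h^2b_0\{u/(1-x)\}=h^2-(h^2-r)(1-x)^{3/2}.
$$
Hence $x=\rho(r)$, and (2) completes the proof. ∎

### A.4. Proof of Theorem 3

The first two propositions bound the growth of $b(s)$. The third shows that thresholding is asymptotically optimal in the regime they leave uncovered.

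**PROPOSITION A3.** *For $G\in\mathcal N$ and $s>0$,*
$$
B'(s)>-\kappa,\qquad sb'(s)\le4b(s)\log\{3/b(s)\},
$$
*where $\kappa=\frac12E(1-Q)_+=\chi(1)-\Pr(Q\le1)=3\phi(1)+2\Phi(-1)-1$.*

*Proof.* Write $W\mid\sigma\sim N(0,\sigma^2)$, and fix the Bayes rule at $s$. Its risk under $\theta\sim N(0,\tau)$ is
$$
\mathcal R(\tau)=E(1-k)^2+\tau Ek^2,\qquad k=1-w\big(\sqrt{(1+\tau)Q}\big).
$$
Here we used that weighting a $\chi_1^2$ law by its argument gives the $\chi^2_3$ law. For bounded $\psi$, differentiating the density shows that
$$
\frac d{d\tau}E\psi\{(1+\tau)Q\}=\frac{E(Q-3)\psi\{(1+\tau)Q\}}{2(1+\tau)}.
$$
Consequently,
$$
\mathcal R'(\tau)=\tfrac12E(Q-1)k^2+\frac{E(3-Q)k}{1+\tau}\ge\tfrac12E(Q-1)k^2,
$$
because $k$ is nonincreasing in $Q$ and $EQ=3$.

We have $B(s')\le E\mathcal R(s'\sigma^2)$ with equality at $s'=s$, and $\mathcal R'$ is bounded. Hence $B'(s)=E\sigma^2\mathcal R'(s\sigma^2)$. Let $\tilde E$ denote expectation over $Q$ and an independent $\sigma$ whose law is weighted by $\sigma^2$, with $\tau=s\sigma^2$. Then
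$$
B'(s)\ge\tfrac12\tilde E(Q-1)k^2,\qquad b(s)=E\theta\eta/s=\tilde Ew .
$$
Since $0<k\le1$, the first claim follows. Also,
$$
sb'(s)=1-b(s)-B'(s)\le\tfrac12\tilde E(Q-1)(1-k^2)\le\tilde EQw.
$$
By Jensen's inequality,
$$
\exp\Big\{\frac{\tilde EQw}{4b(s)}\Big\}\le\frac{\tilde Ewe^{Q/4}}{b(s)}\le\frac{2^{3/2}}{b(s)}.
$$
This proves the second claim. ∎

**PROPOSITION A4.** *There is an absolute constant $C$ such that, for all $G$ and $s\le1$,*
$$
sb'(s)\le C\sqrt{b(s)}\,\log(e/s).
$$

*Proof.* Let $\Delta=\theta-\eta(Y)=E(\xi\mid Y)-\xi$. Gaussian integration by parts in $\xi$, together with $E(\Delta\mid Y)=0$, gives
$$
E\xi\eta\Delta^2=EV\Delta^2-2E\eta V\Delta=EV^2.
$$
The variable $M=\max(|\xi|,|\Delta|)$ is sub-Gaussian with an absolute constant, and $E\Delta^2\le s$. Taking $L^2$ to be a large multiple of $\log(e/s)$,
$$
E\xi^2\Delta^4\le L^4s+EM^6\mathbf 1(M>L)\le Cs\log^2(e/s).
$$
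Now apply the Cauchy–Schwarz inequality, $E\eta^2=sb(s)$ and (A.1). ∎

**PROPOSITION A5.** *Consider a sequence of pairs $(G,\delta)$ with $T:=\sqrt{\log(1/\delta)}\to\infty$ and $\log(1/b)=o(T)$. Then $a/b\to1$.*

*Proof.* Put $L=\sqrt T$, and let $\|\cdot\|$ be the norm of $L^2(f)$. Call a quantity *negligible* if it is $O(\delta e^{-T/C})$ for some constant $C$. Such quantities are $o(\delta b)=o(\|\eta\|^2)$. Define
$$
f_0(y)=E\phi(y-\theta)\mathbf 1(|\theta|\le T/4),\qquad f_1=f-f_0,
$$
$$
g(y)=E\phi(y-\theta)\mathbf 1(|\theta|>T/4,\ |y-\theta|\le L).
$$
When $|\theta|\ge1$, we have $Y^2\le2\theta^2(1+\xi^2)$. Hence $\int y^2f_1\le4\delta$, and both the integral and the supremum of $y^2(f_1-g)$ are negligible.

*Step 1: approximating the Bayes rule.* Let $\tilde\eta(y)=y\{g(y)/f(y)\}\mathbf 1(|y|>T/2)$. For $|y|\le T/2$, symmetry gives
$$
f_0(y)\ge e^{-1/2}\Pr(|\theta|\le1)\phi(y)\ge\delta^{1/8}/C.
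$$
By (A.2), $\eta^2\le C\delta^{7/4}$ there, which is negligible.

For $|Y|>T/2$, put $\mathcal E=\{|\theta|>T/4,\ |\xi|\le L\}$. Then
$$
\eta-\tilde\eta=E(\theta\mathbf 1_{\mathcal E^c}\mid Y)-E(\xi\mathbf 1_{\mathcal E}\mid Y).
$$
In this range, $\mathcal E^c$ implies $|\xi|>L$. The first term thus has squared norm at most $\delta\Pr(|\xi|>L)$, which is negligible. The second is at most $(2L/T)|\tilde\eta|$ in absolute value. Hence $\|\eta-\tilde\eta\|=o(\|\eta\|)$. In particular, $f_1\not\equiv0$.

*Step 2: choosing the threshold.* We have $f_1(T/2)\le\delta<f_0(T/2)$, while $f_1/f_0\to\infty$ as $y\to\infty$. Choose $t>T/2$ with $f_0(t)=f_1(t)=:\mu$. Comparison of normal densities gives, for $u\ge0$,
$$
f_0(t+u)\le\mu e^{-Tu/4},\qquad f_1(t+u)\ge g(t)e^{-Lu-u^2/2},
\tag{A.6}
$$
and, for $0\le u\le t-T/2$,
$$
f_0(t-u)\ge\mu e^{Tu/4+u^2/2},\qquad g(t-u)\le\mu e^{Lu+u^2/2}.
\tag{A.7}
$$

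*Step 3: bounding the error.* With $\eta_t(y)=y\mathbf 1(|y|>t)$,
$$
\tfrac12\|\tilde\eta-\eta_t\|^2\le\int_{T/2}^ty^2\frac{g^2}f+\int_t^\infty y^2(f_0+f_1-g).
$$
By (A.6), the second integral is at most $Ct^2\mu/T$ plus a negligible term. In the first integral, put $y=t-u$ and use (A.7). For $u\ge1$, we have $g/f\le e^{-(T/4-L)}$, so this part is negligible. For $u<1$, we have $g^2/f\le\mu e^{1/2-(T/4-2L)u}$, so this part is at most $Ct^2\mu/T$.

Integrating the second bound of (A.6) over $0\le u\le1/L$ gives $t^2g(t)\le CL\|\eta_t\|^2$. Also, $t^2\{\mu-g(t)\}$ is negligible. Therefore
$$
\|\tilde\eta-\eta_t\|^2\le C(L/T)\|\eta_t\|^2+o(\|\eta\|^2).
$$
With Step 1, this gives $\|\eta-\eta_t\|=o(\|\eta\|)$. Finally,
$$
\delta a\ge\frac{\langle\eta,\eta_t\rangle^2}{\|\eta_t\|^2}\ge\|\eta\|^2-\|\eta-\eta_t\|^2=\{1-o(1)\}\,\delta b,
$$
and $a\le b$. ∎

*Lower bounds in Theorem 3.* Theorem 1(iii) and (2) give
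$$
\Psi_{\mathcal U}(r)\ge\Psi_{\mathcal N}(r)\ge\{\tfrac12-o(1)\}\,r\log(1/r).
$$
Theorem 2(ii) gives $\Psi_{\mathcal U}(r)\ge\rho(r')$ for every $0<r'<r$, and hence $\Psi_{\mathcal U}(r)\ge\rho(r)$. With (A.5) and the value of $\rho(0)$, these are all the required lower bounds.

*Upper bounds in Theorem 3.* Take any sequence with $G\in\mathcal U$ and $R_T^2\le r\to0$. Then $\delta\to0$, and Theorem 1(ii) gives
$$
h^2b\le\{\tfrac12+o(1)\}\,r\log(1/r)\to0.
\tag{A.8}
$$
If $h^2>2/3$, then (6) gives $R_*^2\le\rho(0)+o(1)$, as required for $\mathcal U$.

For the remaining cases, put $q=b(s_+)$. On $[\delta,s_+]$ we have $b(s)\le q$. Since $\log(s_+/\delta)=-\log(1-h^2q)\le q/(1-h^2)$,
$$
q-b\le\frac q{1-h^2}\max_{\delta\le s\le s_+}sb'(s).
\tag{A.9}
$$
If this maximum tends to zero, then $q\sim b$, and the bound (A.8) also holds for $R_*^2$.

Suppose that $G\in\mathcal N$, with any $h^2<1$. Integrating the second inequality of Proposition A3 gives $\log(3/q)\ge(1-h^2)^4\log(3/b)$. Thus $q\to0$, and the same inequality shows that the maximum in (A.9) tends to zero. This settles $\mathcal N$.

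Suppose finally that $G\in\mathcal U$ and $h^2\le2/3$. By (6) and (A.5), $q=O(\sqrt b)$. After passing to a subsequence, one of two cases holds throughout.

- If $\log(1/\delta)\le b^{-1/8}$, Proposition A4 bounds the maximum in (A.9) by $O(b^{1/4}b^{-1/8})=o(1)$. Hence $R_*^2\le\{\frac12+o(1)\}\,r\log(1/r)$.
- If $\log(1/\delta)>b^{-1/8}$, Proposition A5 gives $b\sim a$. By (6), $R_*^2\le\rho(r+o(r))$. This is $O(r)$ for $h^2<2/3$ and $\{2+o(1)\}\sqrt r$ for $h^2=2/3$.

The larger of the two bounds is the asserted one. ∎

### A.5. Proof of Theorem 4

*Part (i).* We have $H'=1-h^2+h^2B'$. For $G\in\mathcal U$, Theorem 2(i) says that $\sqrt sB(s)$ is nondecreasing, so $B'\ge-B/(2s)>-1/2$. For $G\in\mathcal N$, Proposition A3 gives $B'>-\kappa$, and $h^2_{\mathcal N}=1/(1+\kappa)$.

In both cases, $H'>0$ when $h^2\le h^2_{\mathcal C}$. Thus $s_\pm=H^{-1}(\delta)$ is continuous in $\delta$, and the claims follow from (2) and (F2).

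*Part (ii).* In Proposition A2, at $s=2u\omega\log(1/\omega)$,
$$
\frac{H(s)}{2\omega\log(1/\omega)}\longrightarrow H_0(u)=u\{1-h^2b_0(u)\}.
$$
For uniform $S$, the right derivative of $H_0$ at $1/3$ is $1-\frac32h^2$. For normal $S$, we have $b_0(u)=\Pr(Q>1/u)$ and $H_0'(1)=1-(1+\kappa)h^2$. So if $h^2>h^2_{\mathcal C}$ and $\omega$ is small, there are $s_1<s_2$ with
$$
H(s_2)<H(s_1)=\max_{0<s\le s_2}H(s)=:\delta_1 .
$$

At $\delta=\delta_1$, the function $\mathcal F$ is nonincreasing on $(0,s_2]$ and strictly decreasing near $s_2$. Hence $\mathcal F(s_2)<\min_{[\delta_1/2,\,s_1]}\mathcal F$. This inequality persists for $\delta$ slightly below $\delta_1$, where $s_-\in[\delta,s_1]$. For almost every such $\delta$, (F1) therefore gives $s_*>s_-$ and $R_*^2>h^2b(s_-)$.

Finally, $R_*^2$ is nondecreasing in $\delta$. If it had no jump, $s(\delta)=\delta/(1-R_*^2)$ would be a continuous increasing bijection of $(0,\infty)$. By (F1), $H\{s(\delta)\}=\delta$ almost everywhere, and hence everywhere. Then $H$ would be increasing, a contradiction. ∎
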